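\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{Following the Odds:\\ A Short Convergence Proof for Dynamic Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This note concerns dynamic policy gradient (DynPG) for discounted tabular
Markov decision processes. Klein, Zhang, Ba\c{s}ar, Weissmann and D\"oring
showed that, with softmax policies and exact gradients, its complexity is
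polynomial in the effective horizon. We give a short, self-contained proof of
their theorem, with their step sizes and their constants. The optimization
analysis is a single induction: in every state, the odds of a best action
against any other action grow at least linearly in the number of gradient
steps, at a rate proportional to the gap between the two. The proof uses no
smoothness estimate, no gradient domination inequality and no bound on the
one-step improvement of the objective. It also allows arbitrarily large step
sizes. As a by-product, we remove the logarithmic factor from the complexity
bound.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Policy gradient (PG) methods optimize a parametrized policy for a Markov
decision process (MDP) by gradient ascent. Even with tabular softmax policies
and exact gradients, this can take exponentially many steps in the effective
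horizon $(1-\gamma)^{-1}$ \citep{li2023}. The DynPG algorithm of \citet{dynpg}
avoids the obstacle by training one decision epoch at a time while all later
decisions stay frozen. Their main theorem \citep[Thm.~4.8]{dynpg}\footnote{All
references to that paper are to the arXiv version of November 2024.} bounds the
total number of gradient steps by a polynomial in the effective horizon. Its
proof runs over many pages and imports several lemmas from non-convex
optimization, although each epoch is only a contextual bandit. This suggests
the following question:

\begin{quote}
\textbf{Can the complexity of softmax DynPG be read directly from its update
rule, without studying the optimization landscape?}
\end{quote}

We show that it can, by following ratios of action probabilities instead of
the objective. Table~\ref{tab:comparison} compares the resulting argument with
earlier ones.

\begin{table}[ht]
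\caption{Ingredients of $O(1/n)$ bounds for softmax PG with exact gradients.}
\label{tab:comparison}
\centering\small
\begin{tabular}{lccc}
\toprule
 & \citet{mei2020}, & & \\
INGREDIENT & \citet{dynpg} & \citet{liu2024} & Lemma~\ref{lem:bandit}\\
\midrule
smoothness and ascent lemma & yes & no & no\\
one-step improvement $\geq c\cdot(\text{gap})^2$ & yes & yes & no\\
solving a quadratic recursion & yes & yes & no\\
lower bound on best-action probability & separate & separate & same induction\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
DynPG descends from policy search by dynamic programming \citep{bagnell2003}
and from the finite-horizon method of \citet{beyond}. Its outer loop is
approximate value iteration. The error propagation that we use for this loop is
classical \citep{singh1994,bertsekas1996}, and we reprove it for completeness.

The difficulty lies in the inner loop. The closest earlier result is
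\citet[Thm.~3]{mei2020}: on a $K$-armed bandit with rewards in $[0,1]$, uniform
initialization and step size $2/5$, the gap of the $n$-th iterate is at most
$5K^2/n$. That proof combines smoothness, a non-uniform \L{}ojasiewicz
inequality, an invariance argument for the probability of the best action, and
a quadratic recursion. \citet{beyond} and \citet{dynpg} adapt it to contextual
bandits. \citet{walton2020} gives a short argument for the continuous-time
flow. In discrete time, \citet[Thm.~4.5]{liu2024} dispense with smoothness and
allow any constant step size. They bound the one-step improvement directly and
then solve the quadratic recursion.

Comparing two actions through their logits is also an established idea.
\citet{mei2020} use it to show that a best action keeps its lead. The drift
estimate \eqref{eq:drift} below follows from an identity that appears in
\citet[proof of Lem.~4]{lattimore2026}, where it keeps logit differences
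bounded from below under sampling noise, and the regret bound comes from a
separate Lyapunov function. Probability ratios are used to analyze hard
instances by \citet{wang2026} and \citet{huang2026}. The step that we have not
seen elsewhere is the passage from this drift to the additive recursion
\eqref{eq:additive}, which yields the invariance and the last-iterate rate at
the same time.

\subsection{Main contributions and outline}
Our main contribution is the proof of Lemma~\ref{lem:bandit}, which replaces
the whole optimization analysis of DynPG. Sections~\ref{sec:prelim} and
\ref{sec:algorithm} recall the setting and the algorithm.
Section~\ref{sec:analysis} derives the main theorem of \citet{dynpg}, stated
here as Theorem~\ref{thm:main}. The same number of steps in every epoch already
gives their constants, so their Lagrangian allocation of errors is not needed
either. Section~\ref{sec:application}, on which the main proof does not depend,
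covers their non-constant schedule and removes the logarithmic factor, a
question they left open. All proofs are in Appendix~\ref{app:proofs}. They use
only the textbook facts in Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}
Consider an MDP with finite state space $\cS$, finite action space $\cA$,
transition kernel $p$, discount factor $\gamma\in(0,1)$, initial distribution
$\mu$, and rewards $|r(s,a)|\leq R^\ast$, where $R^\ast>0$. For $V\in\R^{\cS}$
and a policy $\pi$, put
\begin{gather*}
 Q^V(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s'),\\
 T^\pi V(s)=\sum_a\pi(a|s)Q^V(s,a),\qquad T^\ast V(s)=\max_a Q^V(s,a).
\end{gather*}
Both Bellman operators are $\gamma$-contractions in the supremum norm. The
fixed point of $T^\pi$ is the discounted value $V^\pi_\infty$ of the stationary
policy $\pi$, and that of $T^\ast$ is the optimal value $V^\ast_\infty$
\citep[Ch.~6]{puterman}. Playing $\pi_{h-1},\dots,\pi_0$ in this order for $h$
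steps has value $T^{\pi_{h-1}}\cdots T^{\pi_0}0$. All these value functions have
norm at most $R^\ast/(1-\gamma)$.

\paragraph{Tabular Softmax Policy.}
For $\theta\in\R^{\cS\times\cA}$ let
$\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_b e^{\theta(s,b)}$. The distribution
$\pi_\theta(\cdot|s)$ depends only on $\theta(s,\cdot)$, and
\begin{equation}\label{eq:softmax}
 \frac{\partial\pi_\theta(b|s)}{\partial\theta(s,a)}
 =\pi_\theta(b|s)\big(\mathbf 1_{\{a=b\}}-\pi_\theta(a|s)\big).
\end{equation}

\section{Dynamic Policy Gradient}\label{sec:algorithm}
DynPG produces policies $\hat\pi_0,\hat\pi_1,\dots$, one per epoch. We write
$W_h$ for the $h$-step value of $\hat\pi_{h-1},\dots,\hat\pi_0$, so that
\[
 W_0=0,\qquad W_{h+1}=T^{\hat\pi_h}W_h .
\]
In epoch $h$, the objective is the value of playing $\pi_\theta$ once and then
following the stored policies:
\begin{equation}\label{eq:objective}
 J_h(\theta)=\sum_s\mu(s)\sum_a\pi_\theta(a|s)\,Q^{W_h}(s,a).
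\end{equation}
The algorithm starts from a fresh $\theta_0$, performs $N_h$ updates
$\theta_{n+1}=\theta_n+\eta_h\nabla J_h(\theta_n)$, and stores
$\hat\pi_h=\pi_{\theta_{N_h}}$.

\section{Convergence Analysis}\label{sec:analysis}
Following \citet{dynpg}, we call $\norm{V^\ast_\infty-W_H}$ the \emph{value
function error}. The \emph{overall error} is
$\norm{V^\ast_\infty-V_\infty^{\hat\pi_H}}$, the loss from using the last
trained policy forever. We first reduce both to the errors of single epochs,
and then bound those.

\subsection{Error Decomposition}
Set
\[
 e_h=\norm{V^\ast_\infty-W_h},\qquad d_h=\norm{T^\ast W_h-W_{h+1}} .
\]

\begin{proposition}\label{prop:errors}
For every $H\geq0$,
\[
 e_H\leq\frac{\gamma^HR^\ast}{1-\gamma}+\sum_{h=0}^{H-1}\gamma^{H-1-h}d_h
 \qquad\text{and}\qquad
 \norm{V^\ast_\infty-V_\infty^{\hat\pi_H}}\leq\frac{e_{H+1}+\gamma e_H}{1-\gamma}.
\]
\end{proposition}

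\subsection{Convergence Rates under Tabular Softmax Parametrization}
The hypotheses are those of the original theorem.

\begin{assumption}\label{ass}
Every state has positive mass under $\mu$, policies are tabular softmax, every
epoch starts from the uniform policy, and gradients are exact.
\end{assumption}

The key statement concerns a single state.

\begin{lemma}\label{lem:bandit}
Let $q\in\R^{\cA}$ and $\alpha>0$ be arbitrary. Consider logits
$z_n\in\R^{\cA}$ with softmax distributions $\rho_n$, where $\rho_0$ is uniform
and
\[
 z_{n+1}(a)=z_n(a)+\alpha\rho_n(a)\big(q(a)-v_n\big),\qquad
 v_n=\sum_b\rho_n(b)q(b).
\]
Then, for all $n\geq1$,
\[
 \max_a q(a)-v_n\leq\frac{|\cA|(|\cA|-1)}{\alpha n}.
\]
\end{lemma}

The lemma rests on a cancellation. As an action $a$ becomes rare, its logit
moves more slowly, in proportion to $\rho_n(a)$. But the odds
$\rho_n(a^\ast)/\rho_n(a)$ of a best action against $a$ grow in inverse
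proportion, so the additive gain in the odds stays bounded from below.

An epoch of DynPG runs this recursion independently in every state $s$, with
$\alpha=\eta_h\mu(s)$.

\begin{corollary}\label{cor:epoch}
Under Assumption~\ref{ass}, for every $\eta_h>0$ and $N_h\geq1$,
\[
 d_h\leq\frac{|\cA|^2\,\norm{1/\mu}}{\eta_hN_h}.
\]
\end{corollary}

\citet{dynpg} use the step sizes
\begin{equation}\label{eq:steps}
 \eta_h=\frac{1-\gamma}{2R^\ast(1-\gamma^{h+1})}.
\end{equation}
For these, Corollary~\ref{cor:epoch} recovers their one-epoch bound (their
Theorem~4.6) and improves it by a factor of two. To state the main theorem, we
abbreviate
\[
 C=R^\ast|\cA|^2\,\norm{1/\mu}\;\geq R^\ast .
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and let $\epsilon>0$. Run DynPG with the
step sizes \eqref{eq:steps}, or more generally with any
$\eta_h\geq(1-\gamma)/(2R^\ast)$.
\begin{enumerate}
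\item Overall error: with
\[
 H=\Big\lceil\frac{\log(6R^\ast(1-\gamma)^{-2}\epsilon^{-1})}{\log(\gamma^{-1})}\Big\rceil,
 \qquad N_h=\Big\lfloor\frac{24\,C}{(1-\gamma)^3\epsilon}\Big\rfloor,
\]
we have $\norm{V^\ast_\infty-V_\infty^{\hat\pi_H}}\leq\epsilon$ and
$\displaystyle\sum_{h=0}^{H}N_h\leq\frac{48\,CH}{(1-\gamma)^3\epsilon}$.
\item Value function error: with
\[
 H=\Big\lceil\frac{\log(2R^\ast(1-\gamma)^{-1}\epsilon^{-1})}{\log(\gamma^{-1})}\Big\rceil,
 \qquad N_h=\Big\lfloor\frac{8\,C}{(1-\gamma)^2\epsilon}\Big\rfloor,
\]
we have $\norm{V^\ast_\infty-W_H}\leq\epsilon$ and
$\displaystyle\sum_{h=0}^{H-1}N_h\leq\frac{8\,CH}{(1-\gamma)^2\epsilon}$.
\end{enumerate}
\end{theorem}

Here and below we take $H\geq1$. If either formula gives $H\leq0$, then
$\epsilon\geq2R^\ast/(1-\gamma)$, so every policy is $\epsilon$-accurate and no
gradient step is needed.

\begin{remark}
The original statement only asserts that suitable step sizes exist. By
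Corollary~\ref{cor:epoch}, one very large step per epoch would meet that
wording. Theorem~\ref{thm:main} does not rely on this freedom, since it covers
the step sizes that \citet{dynpg} actually use.
\end{remark}

\begin{remark}
Working state by state also avoids a gap in the original argument. That argument
uses the inequality
$\lVert\nabla J_h(\theta)\rVert_2\geq\min_s\pi_\theta(a^\ast(s)|s)\,(\sup J_h-J_h(\theta))$,
where $a^\ast(s)$ is the greedy action \citep[proof of Lem.~D.2]{dynpg}. Take
$h=0$, $\theta=0$, uniform $\mu$, and two actions with rewards $1$ and $0$ in
every state. The left side is $(8|\cS|)^{-1/2}$ and the right side is $1/4$, so
the inequality fails for $|\cS|\geq3$. Our proof shows that the theorem and its
constants are unaffected.
\end{remark}

\section{Application: Removing the Logarithmic Factor}\label{sec:application}
The detailed versions of the original theorem \citep[Thms.~D.6 and D.8]{dynpg}
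spend more steps on later epochs. To describe their schedule, let
$\tau=\epsilon$ for the value function error and $\tau=(1-\gamma)\epsilon/3$
for the overall error. Take $H$ as in the corresponding part of
Theorem~\ref{thm:main}, and put
\[
 w_h=\sqrt{(1-\gamma^{h+1})\gamma^{H-1-h}},\qquad \sigma=\sum_{h=0}^{H-1}w_h.
\]
After substituting their tolerances, the schedule reads $N_h=\lceil x_h\rceil$,
where
\begin{equation}\label{eq:schedule}
 x_h=\frac{8C\sigma w_h}{(1-\gamma)\tau}\quad(h<H),\qquad
 x_H=\frac{8C(1-\gamma^{H+1})}{(1-\gamma)\tau}.
\end{equation}
Epoch $H$ is run only for the overall error. \citet{dynpg} count the steps of
this schedule before rounding.

\begin{corollary}\label{cor:nolog}
Under Assumption~\ref{ass}, DynPG with \eqref{eq:steps} and \eqref{eq:schedule}
reaches accuracy $\epsilon$ for the chosen error type, and the unrounded total
$\sum_hx_h$ obeys the corresponding bound of Theorem~\ref{thm:main}. Moreover,
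with rounding included,
\[
 \sum_{h=0}^{H}N_h\leq\frac{132\,C}{(1-\gamma)^4\epsilon}\ \ \text{(overall error)},
 \qquad
 \sum_{h=0}^{H-1}N_h\leq\frac{34\,C}{(1-\gamma)^3\epsilon}\ \ \text{(value function error)}.
\]
\end{corollary}

\section{Conclusion and Future Work}
The polynomial complexity of softmax DynPG follows from two facts: odds grow
linearly within an epoch, and errors contract between epochs. We have not
treated the supplementary results of \citet{dynpg} on sampled gradients. Noise
can take the lead away from the best action, and it would be interesting to
know whether a martingale version of \eqref{eq:additive} allows smaller batch
sizes than theirs.

\appendix
\section{Proofs of Sections~\ref{sec:analysis} and \ref{sec:application}}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:errors}}
Since $V^\ast_\infty=T^\ast V^\ast_\infty$, we have
$e_{h+1}\leq\norm{T^\ast V^\ast_\infty-T^\ast W_h}+d_h\leq\gamma e_h+d_h$.
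Iterating from $e_0\leq R^\ast/(1-\gamma)$ gives the first bound. For
$\pi=\hat\pi_H$ we have $W_{H+1}-V^\pi_\infty=T^\pi W_H-T^\pi V^\pi_\infty$, so
\[
 \norm{V^\ast_\infty-V^\pi_\infty}
 \leq e_{H+1}+\gamma\norm{W_H-V^\pi_\infty}
 \leq e_{H+1}+\gamma e_H+\gamma\norm{V^\ast_\infty-V^\pi_\infty}.
\]
Rearranging gives the second bound.\qed

\subsection{Proof of Lemma~\ref{lem:bandit}}
Fix any maximizer $a^\ast$ of $q$, and define the gaps and the odds
\[
 \Delta(a)=q(a^\ast)-q(a)\geq0,\qquad
 u_n(a)=\frac{\rho_n(a^\ast)}{\rho_n(a)}=e^{z_n(a^\ast)-z_n(a)}.
\]
We show by induction on $n$ that
\begin{equation}\label{eq:odds}
 u_n(a)\geq1+\frac{\alpha n}{|\cA|}\,\Delta(a)\qquad\text{for all }a\in\cA.
\end{equation}
For $n=0$ both sides equal $1$. Suppose \eqref{eq:odds} holds for $n$. Then
$\rho_n(a^\ast)\geq\rho_n(a)$ for all $a$, and hence
$\rho_n(a^\ast)\geq1/|\cA|$. Because $q(a^\ast)-v_n\geq0$, replacing
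$\rho_n(a^\ast)$ by $\rho_n(a)$ gives
\begin{equation}\label{eq:drift}
 \log\frac{u_{n+1}(a)}{u_n(a)}
 =\alpha\rho_n(a^\ast)\big(q(a^\ast)-v_n\big)-\alpha\rho_n(a)\big(q(a)-v_n\big)
 \geq\alpha\rho_n(a)\Delta(a).
\end{equation}
Using $e^x\geq1+x$ and $u_n(a)\rho_n(a)=\rho_n(a^\ast)$, we obtain
\begin{equation}\label{eq:additive}
 u_{n+1}(a)\geq u_n(a)+\alpha\rho_n(a^\ast)\Delta(a)
 \geq u_n(a)+\frac{\alpha}{|\cA|}\,\Delta(a),
\end{equation}
which completes the induction. Now multiply \eqref{eq:odds} by $\rho_n(a)$ and
sum over $a$:
\[
 |\cA|\;\geq\;|\cA|\,\rho_n(a^\ast)\;\geq\;1+\frac{\alpha n}{|\cA|}\big(q(a^\ast)-v_n\big).
\]
This is the assertion.\qed

\subsection{Proof of Corollary~\ref{cor:epoch}}
Fix $s$ and put $q=Q^{W_h}(s,\cdot)$, which does not depend on $\theta$. By
\eqref{eq:softmax} and \eqref{eq:objective},
\[
 \frac{\partial J_h(\theta)}{\partial\theta(s,a)}
 =\mu(s)\,\pi_\theta(a|s)\Big(q(a)-\sum_b\pi_\theta(b|s)q(b)\Big).
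\]
Hence Lemma~\ref{lem:bandit} applies to $z_n=\theta_n(s,\cdot)$ with
$\alpha=\eta_h\mu(s)$, and
\[
 0\leq T^\ast W_h(s)-W_{h+1}(s)=\max_aq(a)-v_{N_h}
 \leq\frac{|\cA|^2}{\eta_h\mu(s)N_h}.
\]
Take the maximum over $s$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Value function error.}
Since $H\geq1$, we have $\epsilon<2R^\ast/(1-\gamma)$. So
$8C/((1-\gamma)^2\epsilon)\geq1$, and rounding down loses at most a factor of
two. By Corollary~\ref{cor:epoch} and $\eta_h\geq(1-\gamma)/(2R^\ast)$, every
epoch satisfies
\[
 d_h\leq\frac{2C}{(1-\gamma)N_h}\leq\frac{(1-\gamma)\epsilon}{2}.
\]
Proposition~\ref{prop:errors} and the choice of $H$ now give
\begin{equation}\label{eq:final}
 e_h\leq\frac{\gamma^hR^\ast}{1-\gamma}+\frac\epsilon2\leq\epsilon
 \qquad\text{for all }h\geq H.
\end{equation}
The first $H$ epochs take $HN_0\leq8CH/((1-\gamma)^2\epsilon)$ steps.

\paragraph{Overall error.}
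The parameters are those of the previous case with $\epsilon$ replaced by
$\tau=(1-\gamma)\epsilon/3$. Thus $e_H,e_{H+1}\leq\tau$ by \eqref{eq:final}, and
Proposition~\ref{prop:errors} bounds the overall error by
$2\tau/(1-\gamma)\leq\epsilon$. The number of steps is
$(H+1)N_0\leq2HN_0\leq48CH/((1-\gamma)^3\epsilon)$.\qed

\subsection{Proof of Corollary~\ref{cor:nolog}}
\paragraph{Accuracy.}
Corollary~\ref{cor:epoch} gives $d_h\leq2C(1-\gamma^{h+1})/((1-\gamma)x_h)$.
Therefore $\gamma^{H-1-h}d_h\leq\tau w_h/(4\sigma)$ for $h<H$, and
$d_H\leq\tau/4$. By Proposition~\ref{prop:errors}, $e_H\leq3\tau/4$ and
$e_{H+1}\leq\tau$. Both accuracy claims follow as in the previous proof.

\paragraph{Number of steps.}
We have
\[
 \sum_{h<H}x_h=\frac{8C\sigma^2}{(1-\gamma)\tau},\qquad
 x_H\leq\frac{8C}{(1-\gamma)\tau},\qquad
 \sigma\leq\sum_{k=0}^{H-1}\gamma^{k/2}.
\]
Cauchy--Schwarz gives $\sigma^2\leq H/(1-\gamma)$. So $\sum_{h<H}x_h$ and $x_H$
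are each at most $8CH/((1-\gamma)^2\tau)$, which proves the claim about the
unrounded totals.

Summing the geometric series instead gives
$\sigma\leq1/(1-\sqrt\gamma)\leq2/(1-\gamma)$. With $B=C/((1-\gamma)^3\tau)$,
this yields $\sum_{h<H}x_h\leq32B$, while $x_H\leq8B$. Rounding adds at most one
step per epoch. Put $y=2R^\ast/((1-\gamma)\tau)>1$. From $\log y\leq y-1$ and
$\log(\gamma^{-1})\geq1-\gamma$ we get
\[
 1\leq H\leq1+\frac{y-1}{1-\gamma}\leq\frac{y}{1-\gamma}\leq2B.
\]
Hence $\sum_{h<H}N_h\leq34B$ and $\sum_{h\leq H}N_h\leq44B$. Substituting
$\tau=\epsilon$ in the first bound and $\tau=(1-\gamma)\epsilon/3$ in the second
finishes the proof.\qed

\end{document}
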